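# Tokenisation over Bounded Alphabets is Hard: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kastreva et al. (2026a) showed that direct and bottom-up tokenisation are NP-complete and APX-hard over binary alphabets, and that direct tokenisation is strongly NP-complete over unary ones. We give short proofs of these results. All the binary results follow from one reduction: a graph with $J$ vertices, $I$ edges and vertex cover number $\tau$ becomes a dataset whose optimal compressed length is exactly $8J+2I+\tau$, for both kinds of tokeniser. The upper bound is an explicit merge sequence, and the lower bound is a single count. This also raises their inapproximability constants from $1.000002$ and $1.0000001$ to $1.0004$. For the unary result, we simplify their reduction so that one identity replaces four arithmetic lemmas.

## 1 Introduction

A language model reads text only after a tokeniser has cut it into subwords, and fewer subwords mean cheaper training and inference. Can we efficiently find the tokeniser which compresses a dataset best? Over unbounded alphabets, this problem is NP-hard (Kozma and Voderholzer, 2024; Whittington et al., 2025; Lim et al., 2025). Kastreva et al. (2026a, Theorems 1–5) showed that small alphabets do not help: (i) binary direct and bottom-up tokenisation are NP-complete and APX-hard, with explicit inapproximability constants; and (ii) unary direct tokenisation is strongly NP-complete.

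Their proof of (i) uses two reductions from a variant of MAX-2-SAT, with strings repeated up to 575 times. Seven exchange arguments bring tokenisers into normal form. The bottom-up case also needs a lemma on merging runs of zeros and a sixteen-case table.

Later work proves stronger statements, still treating the two variants separately. For binary direct tokenisation, Bastan et al. (2026), Ion et al. (2026) and Kastreva et al. (2026b) exclude every constant ratio by combining the hardness of finite-word rank (Néraud, 1990) with synchronising codes. Baliga et al. (2026) and Kastreva et al. (2026b) exclude every constant ratio for bottom-up tokenisation, the latter by encoding the walks of a blown-up maximum-cut instance. APX-hardness is now also known over unary alphabets (Kastreva et al., 2026b, for direct; Ion et al., 2026, for bottom-up).

In this paper, we prove (i) and (ii) assuming only standard hardness results for vertex cover. Our binary gadget is classical. The strings $\#v$, $v\#$, $\#v\#$ and $\#u\#v\#$ appear in Charikar et al.'s (2005) reduction from vertex cover to the smallest grammar problem, which builds on Storer and Szymanski (1982). Similar strings are used by Whittington et al. (2025) and Lim et al. (2025), and by Kastreva et al. (2026a), from whom we take the use of repeated strings and of zero-runs as labels. The simplification comes from three choices:

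- The budget equals the number of "base" strings, each of which is listed twice. Any other token displaces a base string at a known price, so no normal form is needed.
- A cover vertex obtains the token $\#v\#$ by giving up $v\#$. The budget is thus independent of the cover, and a suitable ordering lets merges realise this trade.
- Vertex $v$ is written as $10^v$, which merges can build one character at a time.

## 2 Tokenisation

A **dataset** $\mathcal D$ is a finite multiset of non-empty strings over an alphabet $\Sigma$. A **vocabulary** is a finite set of **tokens** $\mathcal S$ with $\Sigma\subseteq\mathcal S\subset\Sigma^+$. We consider two kinds of tokeniser with **budget** $K$.

A **direct tokeniser** is a vocabulary with $|\mathcal S\setminus\Sigma|\le K$. It splits each string into as few tokens of $\mathcal S$ as possible. Dynamic programming finds such a split in polynomial time.

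A **bottom-up tokeniser** is a sequence of at most $K$ **merges**. It splits each string into characters and then applies the merges in order. The merge $s\odot s'$ scans from left to right, replacing each adjacent pair of tokens $s,s'$ by the token $ss'$.

### 2.1 The Compression Objective

The **compressed length** $\mathfrak G$ of a tokeniser is the total number of tokens it produces on $\mathcal D$, counting repeated strings repeatedly. Adding tokens or appending merges never increases $\mathfrak G$, so requiring exactly $K$ of them gives the same optimum. We will use the following standard observation.

**Fact 1.** *A bottom-up tokeniser can be converted in polynomial time into a direct tokeniser with the same budget and no larger compressed length.*

*Proof.* Let $\mathcal S$ consist of $\Sigma$ and the token $ss'$ for each merge $s\odot s'$. Every bottom-up output is a split into tokens of $\mathcal S$. ∎

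### 2.2 A Note on Approximation

An **L-reduction** from a minimisation problem $A$ to a minimisation problem $B$ consists of two polynomial-time maps and constants $\alpha,\beta>0$. The first map sends instances of $A$ to instances of $B$ with $\mathrm{OPT}_B\le\alpha\,\mathrm{OPT}_A$. The second sends any solution of the new instance, of cost $c_B$, to a solution of the original one, of cost $c_A$, with

$$c_A-\mathrm{OPT}_A\le\beta\,(c_B-\mathrm{OPT}_B).$$

If $A$ is APX-hard and L-reduces to $B$, then $B$ is APX-hard (Papadimitriou and Yannakakis, 1991).

## 3 Tokenisation Problems over Bounded Alphabets

**Definition 1.** Fix a kind of tokeniser and an alphabet of size $n$. Given $\mathcal D$ and $K$, the **$n$-ary optimisation problem** is to minimise $\mathfrak G$ over tokenisers with budget $K$. We call this minimum $\delta_{\mathrm{opt}}$. Given also $\delta$, the **$n$-ary decision problem** asks whether $\delta_{\mathrm{opt}}\le\delta$.

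Strings are written out explicitly unless we say otherwise. Hardness then passes to larger alphabets, since extra characters can be left unused.

**Fact 2.** *Both decision problems are in NP. The unary direct problem is in NP even if strings are given by their lengths in binary.*

*Proof.* Let $L$ be the total length of $\mathcal D$. At most $L$ tokens are used on $\mathcal D$, and at most $L$ merges have any effect on it. These involve only substrings of the data, so they form a polynomial-size certificate which can be evaluated in polynomial time.

Now suppose unary strings are given by their lengths. If $K\ge|\mathcal D|$, then $\delta_{\mathrm{opt}}=|\mathcal D|$. Otherwise, a certificate lists the token lengths and how often each string uses each token, all in binary. ∎

## 4 Binary Tokenisation is Hard, by a Single Reduction

We first recall vertex cover (§4.1). We then give our reduction and prove NP-completeness (§4.2), from which hardness of approximation follows quickly (§4.3).

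### 4.1 Vertex Cover

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,J\}$ and $|E|=I$.

**Definition 2.** A **vertex cover** is a set $C\subseteq V$ containing an endpoint of every edge. We write $\tau$ for the minimum size of a vertex cover.

We rely on three published results.

- **(V1)** Given $G$ and $k\le J$, deciding whether $\tau\le k$ is NP-hard (Karp, 1972).
- **(V2)** Minimum vertex cover is APX-hard on cubic, i.e., 3-regular, graphs (Alimonti and Kann, 2000).
- **(V3)** Given a cubic graph and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau>\frac{100}{99}k$ (Chlebík and Chlebíková, 2006; stated in this form by Battaglioni and Marinelli, 2026, Lemma 14).

### 4.2 Both Binary Decision Problems are NP-Complete

**Reduction 1.** Given $G$, let $\Sigma=\{0,1\}$ and give each vertex $v$ the **codeword** $x_v=10^v$, i.e., a one followed by $v$ zeros. The dataset $\mathcal D$ has three parts:

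$$
\begin{aligned}
\mathcal D_1&=\{\,x_v,\ \ 1x_v,\ \ x_v1 \mid v\in V\,\} &&\times 2 &&\text{(base-strings)}\\
\mathcal D_2&=\{\,1x_v1 \mid v\in V\,\} &&\times 1 &&\text{(cover-strings)}\\
\mathcal D_3&=\{\,1x_u1x_v1 \mid \{u,v\}\in E,\ u>v\,\} &&\times 1 &&\text{(edge-strings)}
\end{aligned}
$$

Here $\times2$ means that each string is listed twice. The budget is $K=3J$.

This reduction runs in polynomial time. The $4J+I$ displayed strings are distinct and have length at least two, and exactly $K$ of them are base-strings.

**Theorem 1.** *For both direct and bottom-up tokenisation, the instance built by Reduction 1 satisfies*

$$\delta_{\mathrm{opt}}=8J+2I+\tau. \tag{1}$$

*Consequently, both binary decision problems are NP-complete.*

*Proof.* We bound $\delta_{\mathrm{opt}}$ from each side.

**Forward step (cover to merges).** Lemma 1 in App. A turns any vertex cover $C$ into a bottom-up tokeniser with $\mathfrak G=8J+2I+|C|$. Its merges build the base-strings, except that $1x_v1$ replaces $x_v1$ for each $v\in C$.

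**Backward step (vocabulary to cover).** Lemma 2 in App. B turns any direct tokeniser into a vertex cover $C$ with $\mathfrak G\ge 8J+2I+|C|$. Each added token other than a base-string incurs a net cost of at least one, which pays for one vertex of $C$.

By Fact 1, both steps apply to both kinds of tokeniser, which gives Eq. (1). Thus $\tau\le k$ if and only if $\delta_{\mathrm{opt}}\le 8J+2I+k$. NP-completeness follows from (V1) and Fact 2. ∎

### 4.3 Both Binary Optimisation Problems are Hard to Approximate

**Theorem 2.** *Binary direct and binary bottom-up tokenisation are APX-hard. Unless P = NP, neither has a polynomial-time approximation with ratio $\rho<2278/2277$. In particular, ratio $1.0004$ is excluded.*

*Proof.* Let $G$ be cubic. Then $I=3J/2$, and $\tau\ge I/3=J/2$ because each vertex covers three edges. By Eq. (1),

$$\delta_{\mathrm{opt}}=11J+\tau\le 23\,\tau .$$

**APX-hardness.** From any tokeniser, Fact 1 and Lemma 2 compute in polynomial time a cover $C$ with

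$$|C|-\tau\ \le\ \mathfrak G-11J-\tau\ =\ \mathfrak G-\delta_{\mathrm{opt}}.$$

This is an L-reduction with $\alpha=23$ and $\beta=1$, so (V2) applies.

**The explicit gap.** In (V3) we may assume $k\ge J/2$, as otherwise $\tau>k$. It is then NP-hard to distinguish $\delta_{\mathrm{opt}}\le 11J+k$ from $\delta_{\mathrm{opt}}>11J+\frac{100}{99}k$. These thresholds have ratio

$$1+\frac{k}{99\,(11J+k)}\ \ge\ 1+\frac1{99\cdot 23}\ =\ \frac{2278}{2277},$$

so an approximation with any smaller ratio would distinguish the two cases. ∎

## 5 Unary Direct Tokenisation is Strongly NP-Complete

We identify a unary string with its length. Concatenation is then addition, and the token $1$ is always available. **Strong** NP-hardness means hardness even when strings are written out explicitly.

We keep the outline of Kastreva et al.'s (2026a) proof, including its tight budget and its use of power sums as digits, and make two changes. First, their large offset becomes the free token $1$, as in Downey et al.'s (1981) reduction for addition chains. Second, a leading digit counts the vertex labels in a sum, so we never need to compare sums with different numbers of labels.

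**Reduction 2.** Given $G$ and $k\le J$, let $N=5J^2$ and $a_v=N^3+vN^2+v^2N$. The dataset is

$$\mathcal D=\{a_v\mid v\in V\}\ \cup\ \{a_v+1\mid v\in V\}\ \cup\ \{a_u+a_v+1\mid\{u,v\}\in E\}.$$

With $M=2J+I$, set $K=J+k$ and $\delta=2M-K$.

**Theorem 3.** *The unary direct decision problem is strongly NP-complete.*

*Proof.* Lemma 3 in App. C shows that $\tau\le k$ if and only if $\delta_{\mathrm{opt}}\le\delta$. All lengths are $O(J^6)$, so the strings can be written out in polynomial time. The theorem follows from (V1) and Fact 2. ∎

## 6 Conclusion and Limitations

One reduction from vertex cover gives NP-completeness, APX-hardness and an explicit gap for both binary tokenisation problems. A second gives strong NP-completeness of unary direct tokenisation. Together they recover Theorems 1–5 of Kastreva et al. (2026a), with better constants. We do not revisit that paper's side result on unary optimal pair encoding, which is already a direct translation of the addition chain problem.

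We also do not recover the stronger results of the later work discussed in §1. As in the original proof, our inapproximability results start from a problem whose hardness rests on the PCP theorem, which the finite-word rank proofs avoid in the direct case. Our NP-completeness results need only (V1).

## A Proof of the Forward Step of Theorem 1

**Lemma 1.** *For every vertex cover $C$, some sequence of $3J$ merges compresses the dataset of Reduction 1 to $8J+2I+|C|$ tokens.*

*Proof.* Write $x_0=1$ and begin with the $J$ merges

$$x_0\odot0,\quad x_1\odot 0,\quad\dots,\quad x_{J-1}\odot 0.$$

After $i$ of them, each codeword $x_v$ has become the token $x_{\min(i,v)}$ followed by its remaining zeros. A $1$ outside a codeword is never followed by $0$, so it is untouched. After all $J$ merges, each codeword is therefore one token, as is each remaining $1$.

Next, visit the vertices of $C$ in increasing order, and then the other vertices in any order. At vertex $v$, apply two merges:

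$$1\odot x_v,\qquad\text{followed by}\qquad\begin{cases}1x_v\odot 1&\text{if }v\in C,\\ x_v\odot 1&\text{if }v\notin C.\end{cases}$$

This makes $3J$ merges in total. The merges at $v$ affect only the strings of $v$ and of its edges. The strings of $v$ end with the following numbers of tokens.

| | $x_v$ (twice) | $1x_v$ (twice) | $x_v1$ (twice) | $1x_v1$ (once) | total |
|---|---|---|---|---|---|
| $v\notin C$ | 1 | 1 | 1 | 2 | 8 |
| $v\in C$ | 1 | 1 | 2 | 1 | 9 |

Now consider an edge-string $\langle 1,x_u,1,x_v,1\rangle$, where $u>v$.

- If $v\in C$, then $v$ is visited before $u$. The string becomes $\langle 1,\,x_u,\,1x_v1\rangle$ at $v$, and then $\langle 1x_u,\,1x_v1\rangle$ at $u$.
- If $v\notin C$, then $u\in C$, so $u$ is visited before $v$. The string becomes $\langle 1x_u1,\,x_v,\,1\rangle$ at $u$, and then $\langle 1x_u1,\,x_v1\rangle$ at $v$.

Each edge-string thus ends with two tokens, and the total is $8J+|C|+2I$. ∎

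## B Proof of the Backward Step of Theorem 1

**Lemma 2.** *Let $\mathcal S$ be any direct tokeniser for the instance of Reduction 1, with compressed length $\mathfrak G$. We can compute in polynomial time a vertex cover $C$ with $\mathfrak G\ge 8J+2I+|C|$.*

*Proof.* Call a token of $\mathcal S$ **extra** if it is neither a character nor a base-string. Call an edge **bad** if its string needs at least three tokens. Suppose there are $t$ extra tokens and $b$ bad edges.

There are $K=3J$ base-strings and the budget is $K$, so at least $t$ base-strings are missing from $\mathcal S$. Each of these needs at least two tokens. Among the $J+I$ cover- and edge-strings, any that is a single token is an extra token, so at most $t$ of them are. Hence

$$\mathfrak G\ \ge\ \underbrace{2(3J+t)}_{\mathcal D_1}+\underbrace{2(J+I)-t+b}_{\mathcal D_2\,\cup\,\mathcal D_3}\ =\ 8J+2I+t+b .$$

It remains to find a cover of size at most $t+b$. For each bad edge, put one endpoint into $C$. For each extra token that contains some cover-string $1x_w1$ as a substring, put one such $w$ into $C$. This takes polynomial time, and $|C|\le t+b$.

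Bad edges are covered, so consider an edge-string $1x_u1x_v1$ split into at most two tokens. The token containing the $1$ between the two codewords is the first or the last token, so it contains $1x_u1$ or $1x_v1$. It thus has at least three ones. Base-strings have at most two, so this token is extra, and it contributed some vertex $w$ to $C$.

The string $1x_w1=110^w1$ then occurs in the edge-string $110^u110^v1$, whose maximal runs of zeros have lengths $u$ and $v$. Therefore $w\in\{u,v\}$, and the edge is covered. ∎

## C Proof of Both Steps of Theorem 3

**Lemma 3.** *In Reduction 2, $\tau\le k$ if and only if $\delta_{\mathrm{opt}}\le\delta$.*

*Proof.* Write the token $1$ and the lengths in $\mathcal D$ with four digits in base $N$. The **type** of such a number is the pair formed by its first and last digits.

| number | digits | type |
|---|---|---|
| $1$ | $(0,\ 0,\ 0,\ 1)$ | $(0,1)$ |
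| $a_v$ | $(1,\ v,\ v^2,\ 0)$ | $(1,0)$ |
| $a_v+1$ | $(1,\ v,\ v^2,\ 1)$ | $(1,1)$ |
| $a_u+a_v+1$ | $(2,\ u+v,\ u^2+v^2,\ 1)$ | $(2,1)$ |

Every digit is at most $2J^2<N/2$. Adding two of these numbers therefore causes no carries, and their types add. Moreover, for any vertices $u$ and $v$, the sum $a_u+a_v$ determines $\{u,v\}$: its digits give $u+v$ and $u^2+v^2$, and

$$(u-v)^2=2(u^2+v^2)-(u+v)^2 .$$

In particular, $\mathcal D$ consists of $M$ distinct lengths, all greater than $1$.

**Forward step.** Suppose $\tau\le k$, and take a cover $C$ of size exactly $k$. Choose the $K$ tokens $a_v$ for $v\in V$ and $a_v+1$ for $v\in C$. Every other string is a sum of two tokens: either $a_v$ and $1$, or, for an edge $\{u,v\}$ with $u\in C$, the tokens $a_u+1$ and $a_v$. Thus $\mathfrak G=K+2(M-K)=\delta$.

**Backward step.** Suppose a vocabulary achieves $\mathfrak G\le 2M-K$. At most $K$ strings are single tokens, and the rest need at least two. So exactly $K$ strings are tokens, exhausting the budget, and every other string is a sum of exactly two tokens. All tokens therefore appear in the table.

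The type $(1,0)$ is not a sum of two listed types, so all $J$ lengths $a_v$ are tokens. The remaining $k$ chosen tokens have the form $a_v+1$ or $a_u+a_v+1$. For each of the first form, put $v$ into $C$. For each of the second, put one endpoint of its edge into $C$. Then $|C|\le k$.

An edge whose string is a token is covered. For any other edge $\{u,v\}$, the length $a_u+a_v+1$ is a sum of two tokens. The type $(2,1)$ splits only as $(1,1)+(1,0)$, so these tokens are $a_w+1$ and $a_z$ for some vertices $w$ and $z$. Then $w\in C$ and $a_w+a_z=a_u+a_v$, which gives $w\in\{u,v\}$. Hence $C$ is a vertex cover, and $\tau\le k$. ∎
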